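\documentclass[11pt]{article}

\usepackage{amssymb, amsthm, mathtools}
\usepackage{enumerate}
\usepackage{thm-restate}
\usepackage{fullpage}
\usepackage{hyperref}

\newcommand{\R}{\mathbb R}
\newcommand{\one}{\mathbf 1}
\newcommand{\abs}[1]{\lvert#1\rvert}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{question}[theorem]{Question}

\DeclareMathOperator{\ReLU}{ReLU}
\DeclareMathOperator{\CPWL}{CPWL}
\DeclareMathOperator{\MAX}{MAX}

\title{Single-Exponential Bounds on the Width\\of ReLU Networks with Two Hidden Layers}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle

\begin{abstract}
Two hidden ReLU layers were recently shown to suffice for representing every continuous piecewise linear function exactly. For the basic case, the maximum of $n$ numbers, the best known construction has width $2^{\Theta(n\log n)}$. We reduce the width to $21^n$. The proof is elementary and does not use the earlier two-layer theorems. It obtains the network from relations between one-dimensional integrals and indexes the neurons by noncrossing diagrams. As consequences, every function on $\R^n$ with $p>n$ affine pieces has a representation with two hidden layers and width at most $(58p/(n+1))^{n+1}$, and for fixed $k\geq2$ the maximum has one with $k$ hidden layers and size $2^{\mathcal O(n^{1/(k-1)})}$. We also prove a lower bound of $\Omega(2^n/n^{5/2})$ for a class of networks that contains both our construction and the best previous one. Within this class, the optimal width is therefore $2^{\Theta(n)}$.
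\end{abstract}

\section{Introduction}

To choose a neural network architecture is to choose a class of functions. For networks with rectified linear units (ReLU), these functions are continuous and piecewise linear, so one can ask precisely which of them a given depth and width can represent. Hertrich, Basu, Di Summa, and Skutella~\cite{HBDS} studied this question with polyhedral methods. They conjectured that the required depth grows logarithmically with the input dimension, proved the first open case under an assumption on the breakpoints of the neurons, and bounded the width that suffices at logarithmic depth.

The question about depth has since been answered: two hidden layers are always enough~\cite{BHRSY,TR,Zim}. The resulting networks are, however, extremely wide. This paper is about how much of that width is needed.

\subsection{Notation and Definitions}

We mostly use the conventions of~\cite{HBDS}. Let $[n]\coloneqq\{1,\dots,n\}$ and $\sigma(t)\coloneqq\max\{0,t\}$, applied to vectors entry by entry. A \emph{ReLU neural network} (NN) with $k$ \emph{hidden layers} computes a function
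\[
T^{(k+1)}\circ\sigma\circ T^{(k)}\circ\dots\circ\sigma\circ T^{(1)},
\]
where $T^{(\ell)}\colon\R^{n_{\ell-1}}\to\R^{n_\ell}$ is affine for $\ell\in[k]$ and $T^{(k+1)}\colon\R^{n_k}\to\R$ is linear. The $\ell$-th hidden layer has $n_\ell$ \emph{neurons}. The \emph{width} of the NN is the largest of $n_1,\dots,n_k$, and its \emph{size} is their sum. The argument to which a neuron applies $\sigma$ is its \emph{activation}.

We write $\CPWL_n$ for the set of continuous piecewise linear (CPWL) functions on $\R^n$, and $\ReLU_n(k)$ for those computable with $k$ hidden layers. The \emph{affine pieces} of a CPWL function are the distinct affine functions with which it agrees on some nonempty open set. The space $\MAX_n(p)$ is spanned by the maxima of at most $p$ affine functions on $\R^n$. Finally, for $\emptyset\neq A\subseteq[n]$, we put
\[
M_A(x)\coloneqq\max_{i\in A}x_i,\qquad \mu_A(x)\coloneqq\frac1{\abs A}\sum_{i\in A}x_i,\qquad M_n\coloneqq M_{[n]}.
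\]

\subsection{Representing Piecewise Linear Functions with Two Hidden Layers}

The function $M_n$ owes its central role to the following result.

\begin{theorem}[Wang and Sun~\cite{WS}]\label{thm:ws}
For all $n\geq1$, we have $\CPWL_n=\MAX_n(n+1)$.
\end{theorem}

By taking maxima along a binary tree, Arora et al.~\cite{ABMM} deduced that $\lceil\log_2(n+1)\rceil$ hidden layers suffice for all of $\CPWL_n$. Hertrich et al.~\cite[Theorem~1.9]{HBDS} showed that, at this depth, width $\mathcal O(p^{2n^2+3n+1})$ is enough for a function with $p$ affine pieces. We will use two other results from their paper.

\begin{theorem}[{Hertrich et al.~\cite[Proposition~3.1 and Theorem~4.1]{HBDS}}]\label{thm:hbds}\leavevmode
\begin{enumerate}[(i)]
\item For $n\geq3$, we have $\MAX_n(n)\neq\CPWL_n$.
\item If $\ell_1,\dots,\ell_p$ are affine functions on $\R^n$, then $\max_{i\in[p]}\ell_i$ is an integer linear combination of the functions $\max_{i\in S}\ell_i$ with $S\subseteq[p]$ and $1\leq\abs S\leq n+1$.
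\end{enumerate}
\end{theorem}

One hidden layer cannot compute $M_3$~\cite{MB}. Two hidden layers cannot compute $M_5$ if the NN is \emph{conforming}, meaning that all its neurons have their breakpoints on the hyperplanes $x_i=x_j$~\cite[Theorem~1.7]{HBDS}. Without this assumption, two hidden layers were found to suffice for $M_5$ by Bakaev et al.~\cite{BBHSY} and for $M_{12}$ by Rue{\ss} et al.~\cite{Ruess}; see also~\cite{WB}. Brunck, Hertrich, Rue{\ss}, Stade, and Yehudayoff~\cite{BHRSY} then proved $\CPWL_n=\ReLU_n(2)$ for all $n$, as did Tallavarjula and Rastegar~\cite{TR} and Zimmermann~\cite{Zim} in concurrent work.

\subsection{The Main Question}

With the depth settled, the remaining issue is quantitative.

\begin{question}\label{q:main}
What is the smallest width of an NN with two hidden layers that computes $M_n$?
\end{question}

The best lower bound we know of is $\Omega(n^2)$, due to Safran~\cite{Safran}. The best upper bound we know of is given by the \emph{Caterpillar Net}, which improves on a recursive construction of width $2^{\Theta(n^2)}$.

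\begin{theorem}[Zimmermann~\cite{Zim}]\label{thm:zim}
The function $M_n$ is computed by an NN with two hidden layers that have $\mathcal O(n^2)$ and $2^{\mathcal O(n\log n)}$ neurons, respectively.
\end{theorem}

The logarithm in the exponent is not an artifact of the analysis. The identities behind~\cite{Zim} and behind the combinatorial proof in~\cite{BHRSY} achieve their cancellations by summing over all $n!$ orderings of the variables.

\subsection{Contribution and Outline}

In Section~\ref{sec:upper}, we show that a single ordering is enough. This yields our main result.

\begin{restatable}{theorem}{thmmain}\label{thm:main}
For every $n\geq2$, the function $M_n$ is computed by an NN with two hidden layers that have $\binom n2+2n$ and at most $21^n$ neurons, respectively. All biases are zero, the weights of both hidden layers are integers, and the output weights are integer multiples of $1/(n-1)!$.
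\end{restatable}

The proof is self-contained, so it also gives a short route to $\CPWL_n=\ReLU_n(2)$. In Section~\ref{sec:general}, we carry the bound over to arbitrary CPWL functions and to deeper networks.

\begin{restatable}{theorem}{thmcpwl}\label{thm:cpwl}
A function $f\in\CPWL_n$ with $p$ affine pieces is computed by an NN with two hidden layers and width at most $\sum_{i=1}^{n+1}\binom pi21^i$. For $p>n$, this is at most $\bigl(58p/(n+1)\bigr)^{n+1}$.
\end{restatable}

In particular, the width is $\mathcal O(p^{n+1})$ with a constant independent of $n$. This improves both the depth and the width in~\cite[Theorem~1.9]{HBDS}. For fixed $n$, the exponent $n+1$ could also be obtained from Theorem~\ref{thm:zim}. Using Theorem~\ref{thm:main} instead saves a factor $n^{(1-o(1))n}$.

\begin{restatable}{theorem}{thmdeep}\label{thm:deep}
Let $k,n\geq2$ and $q\coloneqq\lceil n^{1/(k-1)}\rceil$. Then $M_n$ is computed by an NN with $k$ hidden layers and size at most $16^{k-1}n^2\,21^{2q}$.
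\end{restatable}

For example, three hidden layers allow size $2^{\mathcal O(\sqrt n)}$. In Section~\ref{sec:lower}, we turn to the limits of this type of construction.

\begin{definition}\label{def:tame}
Let $B\geq1$. A function $g\in\ReLU_n(1)$ is \emph{$B$-tame} if it is convex, all entries of the gradients of its affine pieces are at least $-B$, and any two distinct such gradients differ by at least $1$ in some entry. A \emph{$B$-tame representation} of $M_n$ of \emph{length} $s$ is an identity
\begin{equation}\label{eq:rep}
M_n=g_0+\sum_{j=1}^s\lambda_j\,\sigma(g_j)
\end{equation}
with $\lambda_j\in\R$, an arbitrary $g_0\in\ReLU_n(1)$, and $B$-tame functions $g_1,\dots,g_s$.
\end{definition}

The last condition on $g$ holds whenever the gradients are integral. Nothing is assumed about the width of the first layer or the output weights. Both our construction and the Caterpillar Net are $1$-tame representations.

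\begin{restatable}{theorem}{thmlower}\label{thm:lower}
For $n\geq4$, every $B$-tame representation of $M_n$ has length at least $e^{(n-4)/(4B)}$. For $B=1$, the length is at least
\[
\binom{n}{\lfloor n/2\rfloor}\Big/\binom{\lfloor n/2\rfloor+2}{2}=\Omega\bigl(2^n/n^{5/2}\bigr).
\]
\end{restatable}

Thus, for every fixed $B$, the shortest $B$-tame representation has length $2^{\Theta(n)}$. We stress that this lower bound is conditional on tameness. For unrestricted networks, Question~\ref{q:main} remains open between $\Omega(n^2)$ and $21^n$. Section~\ref{sec:future} discusses this gap.

\subsection{Further Related Work}

\paragraph{Origins of the construction} Our neurons are support functions of pyramids over zonotopes, as in~\cite{BHRSY,Zim}. The identity we start from, Lemma~\ref{lem:start}, was obtained by rewriting the weighted subdivision of a dilated simplex in the combinatorial proof of Brunck et al.~\cite{BHRSY} as a signed sum of simplices, and keeping all lower-dimensional terms. Its proof pairs even with odd subsets, as in~\cite[Proposition~4.6]{HBDS}. Exponentiating support functions turns Minkowski sums into products, a viewpoint familiar from the polytope algebra~\cite{McM}. The new ingredient is Proposition~\ref{prop:integral}, which eliminates the variables while comparing only neighbors in a fixed order.

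\paragraph{Restricted networks} Depth lower bounds survive under various restrictions. Conforming NNs for $M_n$ need $\Omega(\log\log n)$ hidden layers~\cite{GHL}. Logarithmic depth is necessary for integer weights~\cite{HHL} and for weights whose denominators are powers of a fixed integer~\cite{AHM}. Hence denominators as in Theorem~\ref{thm:main} cannot be avoided altogether; see also Cheng~\cite{Cheng} on integer multiples of the maximum.

\paragraph{Width lower bounds} Safran, Reichman, and Valiant~\cite{SRV} and Safran~\cite{Safran} make the first hidden layer linear by giving most variables very negative values. We apply this operation to the second hidden layer and choose each variable by averaging, in the manner of Subbotovskaya's argument for Boolean formulas~\cite{Sub}.

\section{A Single-Exponential Width Bound via Noncrossing Diagrams}\label{sec:upper}

The goal of this section is our main result.

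\thmmain*

The neurons of the second hidden layer will be indexed by the following objects.

\begin{definition}
An \emph{arc} on $A\subseteq[n]$ is a pair $(b,c)\in A^2$ with $b\leq c$. It is a \emph{loop} if $b=c$. A \emph{noncrossing diagram} on $A$ is a finite multiset of arcs on $A$ containing no two arcs $(b,c)$ and $(b',c')$ with $b<b'<c<c'$. Let $\mathcal D(A,d)$ be the set of noncrossing diagrams on $A$ with exactly $d$ arcs.
\end{definition}

Arcs are always counted with multiplicity. For $G\in\mathcal D([n],n-1)$, define
\begin{equation}\label{eq:g}
g_G(x)\coloneqq\sum_{(b,c)\in G}\max\{x_b,x_c\}-\sum_{i=1}^{n-1}x_i.
\end{equation}
This function is convex, and its gradients are integral with entries at least $-1$. So it is $1$-tame.

\begin{proposition}\label{prop:formula}
For every $n\geq2$, there are integer multiples $\lambda_G$ of $1/(n-1)!$ such that
\[
M_n=\mu_{[n-1]}+\sum_{G\in\mathcal D([n],n-1)}\lambda_G\,\sigma(g_G).
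\]
\end{proposition}

We first count the terms and deduce the theorem from the proposition.

\begin{lemma}\label{lem:count}
We have $\abs{\mathcal D([n],n-1)}\leq\frac4{25}\cdot21^n$.
\end{lemma}
\begin{proof}
For a noncrossing diagram $G$ and $i\in[n]$, let $\alpha_i$ count the arcs $(b,i)$ with $b<i$, let $\beta_i$ count the arcs $(i,c)$ with $c>i$, and let $\gamma_i$ count the loops at $i$. We claim that these numbers determine $G$. This is clear if all arcs are loops. Otherwise, let $c$ be the smallest index with $\alpha_c>0$, and let $b$ be the largest index below $c$ with $\beta_b>0$. Then $G$ contains an arc $(b',c)$ with $b'\leq b$ and an arc $(b,c')$ with $c'\geq c$. They do not cross, so one of them is $(b,c)$. Removing this arc proves the claim by induction.

If $G$ has $n-1$ arcs, then $\sum_i(\alpha_i+\beta_i+2\gamma_i)=2(n-1)$. Hence the number of diagrams is at most the coefficient of $u^{2(n-1)}$ in the power series $(1-u)^{-2n}(1-u^2)^{-n}$. All coefficients of this series are nonnegative. Evaluating it at $u=2/5$ therefore bounds the coefficient by
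\[
\frac4{25}\Bigl(\frac{25}4\cdot\frac{25}9\cdot\frac{25}{21}\Bigr)^n\leq\frac4{25}\cdot21^n.\qedhere
\]
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
The first hidden layer computes $\sigma(x_b-x_c)$ for $b<c$, and $\sigma(\pm x_i)$ for $i\in[n]$. Since $x_i=\sigma(x_i)-\sigma(-x_i)$ and $\max\{x_b,x_c\}=x_c+\sigma(x_b-x_c)$, each $g_G$ is an integer combination of these outputs. The second hidden layer computes all $\sigma(g_G)$ and the two functions $\sigma(\pm(x_1+\dots+x_{n-1}))$. By Lemma~\ref{lem:count}, these are at most $21^n$ neurons. Proposition~\ref{prop:formula} provides the output weights.
\end{proof}

It remains to prove Proposition~\ref{prop:formula}, which takes three steps. First, we write $M_n$ as a combination of rectified functions that still contain large maxima. Second, we replace $\sigma$ by the exponential function, after which groups of these terms become integrals. Third, we show that the integrals are polynomials in pairwise maxima.

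\subsection{Comparing the Maximum with Averages}

For $\emptyset\neq V\subseteq[n-1]$, define
\begin{equation}\label{eq:FV}
F_V(x)\coloneqq\sum_{V\subseteq K\subseteq[n-1]}\frac{(-1)^{\abs{K\setminus V}}}{\abs K}\;\sigma\Bigl(\abs K\,M_{[n]\setminus V}(x)-\sum_{i\in K}x_i\Bigr).
\end{equation}
The set $[n]\setminus V$ contains $n$, so the maximum is well-defined.

\begin{lemma}\label{lem:start}
We have $M_n=\mu_{[n-1]}+\sum_{\emptyset\neq V\subseteq[n-1]}F_V$.
\end{lemma}
\begin{proof}
Fix $x\in\R^n$ and $\emptyset\neq K\subseteq[n-1]$, and choose $u\in K$ with $x_u\leq\mu_K(x)$. For $V\subseteq K\setminus\{u\}$, the number $\sigma(M_{[n]\setminus V}(x)-\mu_K(x))$ does not change when $u$ is added to $V$. The terms of the following sum therefore cancel in pairs:
\[
\sum_{V\subseteq K}(-1)^{\abs V}\sigma\bigl(M_{[n]\setminus V}(x)-\mu_K(x)\bigr)=0.
\]
The term with $V=\emptyset$ is $M_n(x)-\mu_K(x)$, because this number is nonnegative. Thus
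\[
M_n-\mu_K=\sum_{\emptyset\neq V\subseteq K}(-1)^{\abs V-1}\sigma\bigl(M_{[n]\setminus V}-\mu_K\bigr).
\]
Multiply this equation by $(-1)^{\abs K-1}$ and sum over all nonempty $K\subseteq[n-1]$. As $\sigma$ is positively homogeneous, the right-hand side becomes $\sum_VF_V$. On the left, the signs add up to $1$. Moreover, $\sum_K(-1)^{\abs K-1}\mu_K$ is a symmetric linear form in $x_1,\dots,x_{n-1}$ whose coefficients add up to $1$, so it equals $\mu_{[n-1]}$.
\end{proof}

\subsection{From Exponentials to Rectifiers}

A function $h$ is \emph{positively homogeneous} if $h(tx)=th(x)$ for all $t\geq0$. For such functions, any linear relation between exponentials gives one between rectifiers.

\begin{lemma}\label{lem:transfer}
Let $h_1,\dots,h_N\colon\R^n\to\R$ be positively homogeneous and let $c_1,\dots,c_N\in\R$. If $\sum_ic_ie^{h_i(x)}=0$ for all $x\in\R^n$, then $\sum_ic_i\sigma(h_i(x))=0$ for all $x\in\R^n$.
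\end{lemma}
\begin{proof}
Fix $x$. For each value $v$ among $h_1(x),\dots,h_N(x)$, let $C_v$ be the sum of all $c_i$ with $h_i(x)=v$. The hypothesis at $tx$ says that $\sum_vC_ve^{tv}=0$ for all $t>0$. The functions $t\mapsto e^{tv}$ are linearly independent on $(0,\infty)$, so every $C_v$ vanishes. Hence $\sum_ic_i\sigma(h_i(x))=\sum_vC_v\sigma(v)=0$.
\end{proof}

To describe the exponential counterpart of $F_V$, we introduce a family of integrals. For $a\in A\subseteq[n]$ and an integer $j\geq0$, consider the following function of $z\in\R_{>0}^n$:
\[
J(A,a,j)\coloneqq\int_0^{M_A(z)}t^j\prod_{i\in A\setminus\{a\}}(t-z_i)\,dt.
\]

\begin{lemma}\label{lem:exp}
Let $\emptyset\neq V\subseteq[n-1]$, $A\coloneqq[n]\setminus V$, and $z_i\coloneqq e^{x_i}$ for $i\in[n]$. Then
\begin{equation}\label{eq:exp}
\sum_{V\subseteq K\subseteq[n-1]}\frac{(-1)^{\abs{K\setminus V}}}{\abs K}\exp\Bigl(\abs K\,M_A(x)-\sum_{i\in K}x_i\Bigr)=(-1)^{\abs A-1}\,\frac{J(A,n,\abs V-1)}{z_1\cdots z_{n-1}}.
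\end{equation}
\end{lemma}
\begin{proof}
Since $e^{M_A(x)}=M_A(z)$, we have
\[
\frac1{\abs K}\exp\Bigl(\abs K\,M_A(x)-\sum_{i\in K}x_i\Bigr)=\int_0^{M_A(z)}\Bigl(\prod_{i\in K}\frac t{z_i}\Bigr)\frac{dt}t.
\]
The set $K\setminus V$ runs through all subsets of $A\setminus\{n\}$. The left-hand side of \eqref{eq:exp} is therefore
\[
\int_0^{M_A(z)}\Bigl(\prod_{i\in V}\frac t{z_i}\Bigr)\prod_{i\in A\setminus\{n\}}\Bigl(1-\frac t{z_i}\Bigr)\frac{dt}t.
\]
Writing $1-t/z_i=-(t-z_i)/z_i$ gives the right-hand side.
\end{proof}

\subsection{Eliminating Neighboring Variables}

The upper limit of $J(A,a,j)$ is a maximum of $\abs A$ numbers. We now show that the value of the integral can nevertheless be expressed through maxima of two numbers. For a noncrossing diagram $G$, write
\[
z^G\coloneqq\prod_{(b,c)\in G}\max\{z_b,z_c\}.
\]

\begin{proposition}\label{prop:integral}
Let $a\in A\subseteq[n]$, $j\geq0$, and $d\coloneqq j+\abs A$. Then $d!\,J(A,a,j)$ is an integer linear combination of the functions $z^G$ with $G\in\mathcal D(A,d)$.
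\end{proposition}
\begin{proof}
We use induction on $d$. If $A=\{a\}$, then $J(A,a,j)=z_a^d/d$, and $z_a^d$ belongs to the diagram with $d$ loops at $a$. This covers the case $d=1$.

Now let $\abs A\geq2$. Let $W$ be the additive group generated by the functions $z^G/(d-1)!$ with $G\in\mathcal D(A,d)$. We must show that $d\cdot J(A,a,j)\in W$. We do so by examining first the differences and then the sum of the integrals $J(A,b,j)$, $b\in A$.

\emph{Differences.} Let $b<c$ be consecutive elements of $A$. Subtracting the integrands gives
\[
J(A,b,j)-J(A,c,j)=(z_b-z_c)\int_0^{M_A(z)}t^j\prod_{i\in A\setminus\{b,c\}}(t-z_i)\,dt.
\]
If $z_b\geq z_c$, then $M_A(z)=M_{A\setminus\{c\}}(z)$, so the last integral equals $J(A\setminus\{c\},b,j)$. If $z_b\leq z_c$, it equals $J(A\setminus\{b\},c,j)$. With $y\coloneqq\max\{z_b,z_c\}$, both cases are covered by
\begin{equation}\label{eq:diff}
J(A,b,j)-J(A,c,j)=(y-z_c)\,J(A\setminus\{c\},b,j)-(y-z_b)\,J(A\setminus\{b\},c,j).
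\end{equation}
By induction, the two integrals on the right are integer combinations of functions $z^G/(d-1)!$ with $G\in\mathcal D(A,d-1)$. Multiplying $z^G$ by $z_b$ or $z_c$ adds a loop to $G$, and multiplying it by $y$ adds the arc $(b,c)$. A loop crosses nothing. An arc crossing $(b,c)$ would have an endpoint strictly between $b$ and $c$, and $A$ has no such element. Hence the function \eqref{eq:diff} lies in $W$. Telescoping along consecutive elements of $A$ yields
\begin{equation}\label{eq:congruent}
J(A,b,j)-J(A,a,j)\in W\qquad\text{for all }b\in A.
\end{equation}

\emph{Sum.} The polynomial $P(t)\coloneqq\prod_{i\in A}(t-z_i)$ vanishes at $t=M_A(z)$, and the product rule gives
\[
\sum_{b\in A}J(A,b,j)=\int_0^{M_A(z)}t^jP'(t)\,dt.
\]
For $j=0$, this equals $-P(0)=\pm\prod_{i\in A}z_i$, which lies in $W$. For $j\geq1$, we integrate by parts. Both boundary terms vanish, so
\[
\sum_{b\in A}J(A,b,j)=-j\int_0^{M_A(z)}t^{j-1}P(t)\,dt=-j\,J(A,a,j)+j\,z_a\,J(A,a,j-1).
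\]
The last summand lies in $W$, by induction and because the factor $z_a$ only adds a loop. In both cases we have found that
\begin{equation}\label{eq:sum}
j\,J(A,a,j)+\sum_{b\in A}J(A,b,j)\in W.
\end{equation}
Subtracting the $\abs A$ functions \eqref{eq:congruent} from \eqref{eq:sum} gives $(j+\abs A)\,J(A,a,j)\in W$, as required.
\end{proof}

This proof shows where the saving comes from. Equation~\eqref{eq:diff} holds for any two distinct elements of $A$, and to reach \eqref{eq:congruent} one may telescope along any spanning tree on $A$. Always taking the star centered at $a$ produces subgraphs of caterpillars in all possible labelings, as in~\cite{Zim}. Taking the path through $A$ in increasing order produces only noncrossing diagrams.

\subsection{Proof of Proposition~\ref{prop:formula}}

\begin{proof}[Proof of Proposition~\ref{prop:formula}]
Let $\emptyset\neq V\subseteq[n-1]$ and $A\coloneqq[n]\setminus V$. Proposition~\ref{prop:integral} applies to $J(A,n,\abs V-1)$ with $d=\abs V-1+\abs A=n-1$. For $z_i=e^{x_i}$ and $G\in\mathcal D([n],n-1)$, we have
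\[
\frac{z^G}{z_1\cdots z_{n-1}}=e^{g_G(x)}.
\]
By Lemma~\ref{lem:exp}, there are therefore integer multiples $\lambda_{V,G}$ of $1/(n-1)!$ such that the left-hand side of \eqref{eq:exp} equals $\sum_G\lambda_{V,G}\,e^{g_G(x)}$ for all $x\in\R^n$. All exponents in this identity are positively homogeneous functions of $x$. Lemma~\ref{lem:transfer} and \eqref{eq:FV} thus give
\[
F_V=\sum_{G\in\mathcal D([n],n-1)}\lambda_{V,G}\,\sigma(g_G).
\]
Summing over $V$ and using Lemma~\ref{lem:start} completes the proof.
\end{proof}

As an illustration, take $n=3$ and $V=\{1\}$. With $y=\max\{z_2,z_3\}$, the proof of Proposition~\ref{prop:integral} gives $2J(\{2,3\},3,0)=yz_3-yz_2-z_2z_3$. This translates into
\[
2F_{\{1\}}(x)=\sigma(x_3-x_1)+\sigma\bigl(\max\{x_2,x_3\}-x_1\bigr)-\sigma\bigl(\max\{x_2,x_3\}+x_3-x_1-x_2\bigr).
\]

\section{Width Bounds for General Functions and Deeper Networks}\label{sec:general}

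In Proposition~\ref{prop:formula}, the inputs enter only through maxima of at most two of them. We use this to share the first layer among many maxima, and then to stack several copies of the construction.

\subsection{Arbitrary Piecewise Linear Functions}

We need a version of Theorem~\ref{thm:hbds}(ii) for nonconvex functions. It is a combination of known results; compare also Koutschan et al.~\cite{KMPS}.

\begin{lemma}\label{lem:pieces}
A function $f\in\CPWL_n$ with affine pieces $\ell_1,\dots,\ell_p$ is a linear combination of the functions $\max_{i\in S}\ell_i$ with $S\subseteq[p]$ and $1\leq\abs S\leq n+1$.
\end{lemma}
\begin{proof}
By the max-min representation theorem~\cite{Ovc}, there are nonempty sets $S_1,\dots,S_m\subseteq[p]$ such that $f=\Lambda(\ell_1,\dots,\ell_p)$, where $\Lambda(y)\coloneqq\max_{j\in[m]}\min_{i\in S_j}y_i$. Write $\chi(E)\in\{0,1\}$ for the truth value of a statement $E$. Then $\chi(\Lambda(y)\leq t)$ is a Boolean function of the $p$ values $\chi(y_i\leq t)$, and it vanishes if they all do. Its multilinear expansion provides constants $c_S$ with
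\[
\chi(\Lambda(y)\leq t)=\sum_{\emptyset\neq S\subseteq[p]}c_S\,\chi(M_S(y)\leq t)\qquad\text{for all }y\in\R^p,\ t\in\R.
\]
For fixed $y$, both sides are step functions of $t$. Summing position times signed height over their jumps gives $\Lambda(y)=\sum_Sc_SM_S(y)$. Hence $f=\sum_Sc_S\max_{i\in S}\ell_i$, and we apply Theorem~\ref{thm:hbds}(ii) to each term.
\end{proof}

\thmcpwl*

\begin{proof}
The first hidden layer computes $\sigma(\ell_b-\ell_c)$ for $b<c$, and $\sigma(\pm\ell_i)$ for $i\in[p]$. These $\binom p2+2p$ neurons are within the claimed bound. By the proof of Theorem~\ref{thm:main}, each function $\max_{i\in S}\ell_i$ from Lemma~\ref{lem:pieces} then needs at most $21^{\abs S}$ neurons in the second hidden layer; for $\abs S=1$, two neurons suffice. This proves the first bound. The second follows from $21e<58$ and the standard estimate $\sum_{i=0}^{n+1}\binom pi\leq(ep/(n+1))^{n+1}$ for $p\geq n+1$.
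\end{proof}

\subsection{More Hidden Layers}

Composing our networks directly would cost two layers per level. One layer per level is enough, because the maximum of two block maxima is the maximum over the union of the blocks. Layers are saved in a similar way in~\cite{BBHSY,Ruess}.

\thmdeep*

\begin{proof}
Keeping $q$ fixed, we show by induction on $i\geq1$ that the maximum of at most $2q^{i-1}$ numbers is computable with $i$ hidden layers and size at most $s_i\coloneqq(4q^2)^{i-1}21^{2q}$. Since inputs may be repeated, it suffices to treat exactly $2q^{i-1}$ numbers. For $i=1$, three neurons are enough.

For $i\geq2$, split the inputs into $2q$ blocks of size $q^{i-2}$, and let $y_1,\dots,y_{2q}$ be the maxima of the blocks. There are $q(2q+1)\leq3q^2$ functions $\max\{y_b,y_c\}$ with $b\leq c$, and each is a maximum of at most $2q^{i-2}$ inputs. Compute them in parallel with $i-1$ hidden layers. By Proposition~\ref{prop:formula} and Lemma~\ref{lem:count}, one more hidden layer with at most $21^{2q}$ neurons yields $M_{2q}(y)$. The total size is at most $3q^2s_{i-1}+21^{2q}\leq s_i$.

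Finally, $n\leq q^{k-1}$, and $q\leq2n^{1/(k-1)}$ implies $s_k\leq16^{k-1}n^2\,21^{2q}$.
\end{proof}

\section{Conditional Lower Width Bounds via Deleting Variables}\label{sec:lower}

We have seen that Proposition~\ref{prop:formula} is a $1$-tame representation. The same holds for the Caterpillar Net. Apart from a remainder in $\ReLU_n(1)$, it uses activations of the form $x_a-x_v+\sum_b\tau_b$. Here $b$ ranges over the non-root vertices of a rooted tree on $[n]\setminus\{v\}$, and $\tau_b$ is one of $0$, $x_c-x_b$, and $\sigma(x_c-x_b)$, where $c$ is the parent of $b$~\cite{Zim}. These functions are convex with integral gradients, and no variable is subtracted twice. In this section we show that all such representations are exponentially long.

\thmlower*

The idea is that an activation with many break hyperplanes does not survive the deletion of a typical variable, while some such activation must always remain.

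\subsection{Localizing a Representation}

For $h\in\CPWL_n$ and $v\in\R^n$, the \emph{localization} of $h$ at $v$ is
\[
h^v(x)\coloneqq\lim_{\varepsilon\downarrow0}\frac{h(v+\varepsilon x)-h(v)}{\varepsilon}.
\]
It depends linearly on $h$, is positively homogeneous, and agrees with $h(v+x)-h(v)$ for $x$ near the origin. In particular, the gradients of its pieces are gradients of pieces of $h$, and it is convex if $h$ is. Moreover,
\begin{equation}\label{eq:local}
(\sigma(h))^v=\begin{cases}h^v&\text{if }h(v)>0,\\ \sigma(h^v)&\text{if }h(v)=0,\\ 0&\text{if }h(v)<0.\end{cases}
\end{equation}
Applied to affine $h$, this shows that localization preserves $\ReLU_n(1)$. Hence it preserves $B$-tameness. If $h$ is positively homogeneous, then $h(v+\varepsilon(x+tv))=(1+\varepsilon t)\,h\bigl(v+\frac{\varepsilon}{1+\varepsilon t}x\bigr)$ for small $\varepsilon>0$, and so
\begin{equation}\label{eq:lineality}
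h^v(x+tv)=h^v(x)+t\,h(v)\qquad\text{for all }t\in\R.
\end{equation}

By \eqref{eq:local}, localizing the right-hand side of \eqref{eq:rep} at $v$ gives an expression of the same form. The terms with $g_j(v)=0$ become $\lambda_j\sigma(g_j^v)$, and all others are absorbed into $g_0$.

Let $\one\coloneqq(1,\dots,1)$. Call $g$ \emph{normalized} if it is positively homogeneous and $g(x+t\one)=g(x)$ for all $x$ and $t$. Call a representation normalized if $g_1,\dots,g_s$ are. Localizing first at $0$ and then at $\one$ leaves $M_n$ unchanged. By \eqref{eq:lineality}, this makes any $B$-tame representation normalized without increasing its length.

A normalized $B$-tame function can be written as
\begin{equation}\label{eq:normal}
g(x)=w_0^Tx+\sum_{i=1}^r\sigma(w_i^Tx)
\end{equation}
with nonzero, pairwise nonparallel vectors $w_1,\dots,w_r$. Indeed, $g=g^0$ is a linear combination of a linear function and terms $\sigma(w^Tx)$. We merge parallel vectors using $\sigma(-t)=\sigma(t)-t$ and drop the terms with coefficient zero. Convexity makes the remaining coefficients positive, so they can be absorbed into the $w_i$. The number $r(g)\coloneqq r$ is the number of hyperplanes on which $g$ is not differentiable. It does not increase under localization.

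\begin{lemma}\label{lem:kill}
If $g$ is normalized and $B$-tame, then $g(-e_\ell)>0$ for at least $r(g)/B$ of the unit vectors $e_1,\dots,e_n$.
\end{lemma}
\begin{proof}
Write $g$ as in \eqref{eq:normal}. Since $g$ is normalized, the entries of each gradient add up to zero. For $i\in[r]$, the vector $w_i$ is the difference of two gradients. So its entries add up to zero, and by tameness one of them has absolute value at least $1$. The negative entries of $w_i$ therefore add up to at most $-1$. Furthermore, $w_0^T\one=g(\one)=0$. It follows that
\[
\sum_{\ell=1}^ng(-e_\ell)=\sum_{i=1}^r\sum_{\ell=1}^n\sigma(-w_i^Te_\ell)\geq r.
\]
On the other hand, $g(-e_\ell)=-w^Te_\ell$ for the gradient $w$ of some piece of $g$, so $g(-e_\ell)\leq B$.
\end{proof}

\begin{lemma}\label{lem:base}
For $n\geq4$, every normalized $B$-tame representation of $M_n$ contains a function $g_j$, $j\geq1$, with $r(g_j)\geq n-2$.
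\end{lemma}
\begin{proof}
Suppose not. By \eqref{eq:normal}, each $\sigma(g_j)$ is then a CPWL function of at most $n-2$ linear forms, so it lies in $\MAX_n(n-1)$ by Theorem~\ref{thm:ws}. Since $g_0\in\MAX_n(2)$, we obtain $M_n\in\MAX_n(n-1)$. Substituting affine functions for the variables, we see that every maximum of $n$ affine functions on $\R^{n-1}$ lies in $\MAX_{n-1}(n-1)$. Theorem~\ref{thm:ws} now gives $\CPWL_{n-1}=\MAX_{n-1}(n-1)$, contradicting Theorem~\ref{thm:hbds}(i).
\end{proof}

\subsection{Proof of Theorem~\ref{thm:lower}}

\begin{proof}[Proof of Theorem~\ref{thm:lower}]
Let $\rho\coloneqq\lfloor n/2\rfloor$, so that $4\leq\rho+2\leq n$. Call a normalized $B$-tame function $g$ \emph{large} if $r(g)\geq\rho$. For $\rho+2\leq m\leq n$, let $N_m$ be the least number of large functions among $g_1,\dots,g_s$ in a normalized $B$-tame representation of $M_m$. Such representations exist by Proposition~\ref{prop:formula}. It suffices to bound $N_n$ from below, and Lemma~\ref{lem:base} gives $N_{\rho+2}\geq1$.

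Let $m\geq\rho+3$ and take a representation attaining $N_m$. By Lemma~\ref{lem:kill} and averaging, there is an index $\ell\in[m]$ such that at least a fraction $\rho/(Bm)$ of its large functions are positive at $-e_\ell$. Localize the representation at $-e_\ell$. Then $M_m$ becomes $M_{[m]\setminus\{\ell\}}$, and these large functions are absorbed into $g_0$. Each remaining $g_j$, $j\geq1$, vanishes at $-e_\ell$, so its localization does not depend on $x_\ell$ by \eqref{eq:lineality}. This localization is therefore normalized and $B$-tame as a function of the other $m-1$ variables, and it is large only if $g_j$ was. Setting $x_\ell=0$ yields a normalized $B$-tame representation of $M_{m-1}$, and hence
\[
N_{m-1}\leq\Bigl(1-\frac\rho{Bm}\Bigr)N_m.
\]
Since $\rho(n-\rho-2)\geq n(n-4)/4$, it follows that
\[
N_n\geq\prod_{m=\rho+3}^n\Bigl(1-\frac\rho{Bm}\Bigr)^{-1}\geq\exp\Bigl(\frac{\rho(n-\rho-2)}{Bn}\Bigr)\geq e^{(n-4)/(4B)}.
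\]
For $B=1$, the factors of the product are $m/(m-\rho)=\binom m\rho/\binom{m-1}\rho$, so it telescopes to $\binom n\rho/\binom{\rho+2}2$.
\end{proof}

\section{Future Research}\label{sec:future}

The main open problem is whether $2^{\Theta(n)}$ answers Question~\ref{q:main} without any assumption. Even a superpolynomial lower bound would be new. The obstacle for our argument is visible in the activation $\sum_{i\geq2}\sigma(x_i-x_1)$. It has $n-1$ break hyperplanes, yet it vanishes at $-e_\ell$ for every $\ell\neq1$. Conversely, Theorem~\ref{thm:lower} shows that a subexponential construction has to use activations that are not $B$-tame for any fixed $B$.

Three further questions seem natural to us.
\begin{itemize}
\item What is the exponential growth rate of the shortest $1$-tame representation? Our results place it between $2$ and $21$, and we have not optimized the count in Lemma~\ref{lem:count}.
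\item Is the exponent $n^{1/(k-1)}$ in Theorem~\ref{thm:deep} optimal, or does some constant depth allow polynomial size?
\item Our network is conforming in its first hidden layer only. How many layers does a fully conforming NN for $M_n$ need? The answer lies between $\Omega(\log\log n)$~\cite{GHL} and $\mathcal O(\log n)$~\cite{ABMM}.
\end{itemize}

\begin{thebibliography}{99}\small

\bibitem{ABMM} R.~Arora, A.~Basu, P.~Mianjy, and A.~Mukherjee. Understanding deep neural networks with rectified linear units. In \emph{ICLR}, 2018.

\bibitem{AHM} G.~Averkov, C.~Hojny, and M.~Merkert. On the expressiveness of rational ReLU neural networks with bounded depth. In \emph{ICLR}, 2025.

\bibitem{BBHSY} E.~Bakaev, F.~Brunck, C.~Hertrich, J.~Stade, and A.~Yehudayoff. Better neural network expressivity: subdividing the simplex. arXiv:2505.14338, 2025.

\bibitem{BHRSY} F.~Brunck, C.~Hertrich, K.~Rue{\ss}, J.~Stade, and A.~Yehudayoff. Two ReLU layers is all you need. arXiv:2610.28587, 2026.

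\bibitem{Cheng} P.~Cheng. Integral multipliers and arithmetic obstructions for two-hidden-layer ReLU maxima. arXiv:2611.27018, 2026.

\bibitem{GHL} M.~Grillo, C.~Hertrich, and G.~Loho. Depth-bounds for neural networks via the braid arrangement. In \emph{NeurIPS}, 2025.

\bibitem{HHL} C.~Haase, C.~Hertrich, and G.~Loho. Lower bounds on the depth of integral ReLU neural networks via lattice polytopes. In \emph{ICLR}, 2023.

\bibitem{HBDS} C.~Hertrich, A.~Basu, M.~Di~Summa, and M.~Skutella. Towards lower bounds on the depth of ReLU neural networks. \emph{SIAM Journal on Discrete Mathematics}, 37(2):997--1029, 2023.

\bibitem{KMPS} C.~Koutschan, B.~Moser, A.~Ponomarchuk, and J.~Schicho. Representing piecewise linear functions by functions with small arity. \emph{Applicable Algebra in Engineering, Communication and Computing}, 2023.

\bibitem{McM} P.~McMullen. The polytope algebra. \emph{Advances in Mathematics}, 78(1):76--130, 1989.

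\bibitem{MB} A.~Mukherjee and A.~Basu. Lower bounds over Boolean inputs for deep neural networks with ReLU gates. arXiv:1711.03073, 2017.

\bibitem{Ovc} S.~Ovchinnikov. Max-min representation of piecewise linear functions. \emph{Beitr\"age zur Algebra und Geometrie}, 43(1):297--302, 2002.

\bibitem{Ruess} K.~Rue{\ss}, G.~Averkov, F.~Brunck, M.~Grillo, C.~Hertrich, G.~Loho, J.~Stade, M.~Stargalla, M.~Sun, and M.~Winter. Shallower ReLU network representations via exact linear algebra. arXiv:2607.21651, 2026.

\bibitem{Safran} I.~Safran. A depth hierarchy for computing the maximum in ReLU networks via extremal graph theory. arXiv:2601.01417, 2026.

\bibitem{SRV} I.~Safran, D.~Reichman, and P.~Valiant. How many neurons does it take to approximate the maximum? In \emph{SODA}, 2024.

\bibitem{Sub} B.~A. Subbotovskaya. Realizations of linear functions by formulas using $+$, $\cdot$, $-$. \emph{Soviet Mathematics Doklady}, 2:110--112, 1961.

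\bibitem{TR} Tallavarjula and Rastegar. Two hidden layers suffice for exact ReLU representation. Preprint, 2026. Cited after~\cite{BHRSY}.

\bibitem{WS} S.~Wang and X.~Sun. Generalization of hinging hyperplanes. \emph{IEEE Transactions on Information Theory}, 51(12):4425--4431, 2005.

\bibitem{WB} Z.~Wang and A.~Basu. Representing MAX functions using two-hidden-layer ReLU networks. arXiv:2608.25221, 2026.

\bibitem{Zim} J.~P. Zimmermann. Two hidden layers suffice: the Caterpillar Net. arXiv:2610.26795, 2026.

\end{thebibliography}

\end{document}
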